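# Principal Components of Support Vector Ensembles Recover the Taylor Expansion of the Conditional Quantile Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep principal support vector machines fit one classifier at each cut point of the response and keep the leading principal components of the fitted functions. We ask what the $k$th component measures. For smooth models and a small penalty $\lambda$, we prove that the first $k$ components determine the first $k$ Taylor coefficients of the conditional quantile function at the median, up to $O(\lambda)$. The underlying statement is exact: inputs with equal components share $k$ conditional quantiles. Consequently, two components are sufficient for location-scale regression, and $d$ components for $d$-parameter polynomial exponential families. These results hold outside an event of vanishing probability. For regular designs that probability is $O(\lambda)$, and this order is sharp. In contrast, the squared hinge loss, canonical correlation and martingale difference criteria can need arbitrarily many components, even with Gaussian noise.

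## 1. Introduction

Let $X\in\mathbb R^p$ be a predictor and $Y\in\mathbb R$ a response. Nonlinear sufficient dimension reduction (SDR) looks for a low-dimensional map $\boldsymbol f$ with
$$Y\perp\!\!\!\perp X\mid \boldsymbol f(X).\tag{1}$$
Lee et al. (2013) identified the target as the central $\sigma$-field $\mathscr G_{Y|X}$, the smallest sub-$\sigma$-field of $\sigma(X)$ given which $X$ and $Y$ are independent.

Many methods take $\boldsymbol f$ to be the leading eigenfunctions of an operator. These functions are typically $\mathscr G_{Y|X}$-measurable, but their sufficiency is obtained by assumption. Choi et al. (2026) require completeness and a regression operator of rank $d$. For the generalized martingale difference divergence (GMDD) of Chen et al. (2024), Ge et al. (2026) assume that the retained eigenfunctions generate $\mathscr G_{Y|X}$, and note that more than $d$ may be needed. Tang & Li (2024) avoid spectral truncation by training a bottleneck together with a decoder.

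Deep principal support vector machines (DPSVM), introduced by Chen et al. (2025) following Li et al. (2011), also end with a spectral truncation. Chen et al. prove that each classifier is unbiased and explicitly leave the principal component step unanalyzed.

There is reason to doubt this step. Without a penalty, the classifiers are Bayes rules (Lin, 2002) and depend only on the conditional median. Their components then trace a horseshoe, in which all later components are functions of the first. This effect is well understood for one-dimensional ordered structures (Guttman, 1950; Schriever, 1983; Diaconis et al., 2008). Yet Chen et al. obtain their best results with small penalties.

We show that a small penalty thickens the horseshoe in an orderly way. Our contributions are as follows.

1. We identify the components. Together with its predecessors, the first gives the median, the second the slope of the quantile function, the third its curvature, and so on. This order is the same for all designs and cut distributions satisfying our smoothness assumptions.
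2. We bound the number of components needed for sufficiency by a crossing index of the conditional laws. No rank or completeness condition is used. The result extends to finitely many cuts and to estimated classifiers. To our knowledge, it is the first such guarantee for a spectral nonlinear SDR method that covers general location-scale regression.
3. We show that three least-squares criteria admit no such bound, and that the order of our exceptional probability cannot be improved.

**Notations:** Smooth means $C^\infty$. The function $\mathrm{clip}$ projects onto $[-1,1]$. The variables $U,U'$ are independent, uniform on $[-1,1]$, and independent of $X$. We write $L_2^0$ for the mean-zero subspace of $L_2$. Constants $c,C>0$ may depend on the model, $k$, and the compact set $J$ below, but not on $\lambda$.

## 2. Preliminaries

### 2.1. Nonlinear SDR

Let $X$ take values in a Borel set $\Omega_X$, and let $F_x$ be the distribution function of $Y$ given $X=x$. A sub-$\sigma$-field of $\sigma(X)$ is sufficient exactly when every $F_X(y)$ is measurable with respect to it, up to null sets. We may therefore take $\mathscr G_{Y|X}=\sigma\{F_X(y):y\in\mathbb R\}$. Define the centered quantile function and the median by
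$$Q_x(u)=F_x^{-1}(1/2+u),\qquad m(x)=Q_x(0).$$
Let $G$ be the distribution function of $m(X)$.

### 2.2. Chebyshev systems

Call $\psi_1,\dots,\psi_k\in C^k(N)$ a *Markov system* on a compact interval $N$ if, for each $l\le k$, no nontrivial combination of $\psi_1,\dots,\psi_l$ has $l$ zeros counted with multiplicity. We use two classical facts (see Karlin & Studden, 1966).

**(C1)** A continuous $\Delta\not\equiv0$ that is orthogonal to a Markov system of size $k$ takes strictly alternating signs at $k+1$ points.

Indeed, suppose $\Delta$ has exactly $l-1<k$ sign changes. Some nontrivial combination $\psi$ of $\psi_1,\dots,\psi_l$ vanishes at them. These zeros are simple and there are no others, so $\int\Delta\psi\ne0$.

**(C2)** Suppose $l$ sequences of functions converge in $C^l$ near $s$, and the Wronskian of their limits is nonzero at $s$. Then, on a fixed neighborhood of $s$, eventually no nontrivial combination has $l$ zeros.

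Otherwise, normalize the coefficients and pass to a subsequence. Rolle's theorem then gives a nontrivial combination of the limits with a zero of order $l$ at $s$.

## 3. Motivation and Methodology

### 3.1. Population form of the algorithm

For a cut $q$, put $\widetilde Y=2\cdot1\{Y>q\}-1$. DPSVM minimizes
$$\lambda\operatorname{Var}f(X)+\lambda t^2+E\big[1-\widetilde Y\{f(X)-Ef(X)-t\}\big]_+\tag{2}$$
over $L_2(P_X)\times\mathbb R$. Let $g_q=f-Ef-t$ at the minimizer. Since $f$ is determined only up to a constant, we use its centered version $f_q=g_q-Eg_q$.

**Proposition 3.1.** *For $\lambda>0$, $g_q(x)=\mathrm{clip}\{(1/2-F_x(q))/\lambda\}$. If $\lambda\le1/2$, this equals*
$$g_q(x)=2P(T>q\mid X=x)-1,\qquad T=Q_X(\lambda U).\tag{3}$$

Thus the ensemble records the middle $2\lambda$ of each conditional law. We also use (3) to define $g_q$ at $\lambda=0$.

Let $\nu$ be the distribution of the cuts. Equally spaced percentiles correspond to $\nu=P_Y$. Let $\phi_j$ be orthonormal eigenfunctions in $L_2(\nu)$ of the Gram kernel $M_\lambda$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. The kernel and the components are
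$$M_\lambda(s,t)=E\{f_s(X)f_t(X)\},\qquad S_j(x)=\int\phi_j(q)f_q(x)\,\nu(dq).\tag{4}$$
Write $\mathbf S_k=(S_1,\dots,S_k)$. For $\lambda\le1/2$, (3) gives
$$S_j(x)=\int_{-1}^1\Phi_j(Q_x(\lambda u))\,du,\qquad \Phi_j(t)=\int\big[1\{q<t\}-P(T>q)\big]\phi_j(q)\,\nu(dq).\tag{5}$$

The finite algorithm uses the $r/h$ quantiles $q_r$ of $\nu$, for $1\le r<h$. If $v_j$ is the $j$th unit eigenvector of $(M_\lambda(q_r,q_s))_{r,s}$, its components are
$$S_j^h=(h-1)^{-1/2}\sum_r v_{jr}f_{q_r}.$$

For intuition, let $m(X)$ be uniform on $[0,1]$ and let $\nu$ have constant density there. At $\lambda=0$ we have $S_j\propto\cos(j\pi m)$, so $(S_1,S_2)$ lies on a parabola. If the eigenfunctions stayed fixed as $\lambda$ increased, the height above this parabola would be proportional to
$$\operatorname{Var}(\cos\pi T\mid X=x)\approx\tfrac13\pi^2\lambda^2Q_x'(0)^2\sin^2\pi m(x).$$
This suggests that the second component measures scale. It is only a heuristic, because the eigenfunctions also move, and the signal in the $k$th component is as small as $\lambda^{2(k-1)}$. Our proof controls the zeros of the perturbed eigenfunctions instead of expanding them.

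### 3.2. The number of components

**Definition 3.2.** The *crossing index* $k_0$ is the least $k\ge1$ for which there is $u_1>0$ such that, whenever $F_x\ne F_{x'}$, the function $Q_x-Q_{x'}$ has fewer than $k$ distinct zeros in $[-u_1,u_1]$.

This index depends only on the family of conditional laws. Appendix A.1 verifies the following values, where $\varepsilon$ has a continuous law and is independent of $X$.

| Conditional model | Crossing index |
|---|---|
| $Y=\ell(\theta(X),\varepsilon)$, with $\ell$ continuous and strictly increasing in both scalar arguments | $1$ |
| $Y=\theta_1(X)+\theta_2(X)\varepsilon$, with $\theta_2>0$ | at most $2$ |
| Density proportional to $b(y)\exp\{\sum_{i=1}^d\theta_i(X)y^i\}$, with $b$ positive and continuous | at most $d$ |
| Analytic quantile family with parameter in a compact box | finite |

## 4. Theoretical Results

We impose three assumptions throughout this section.

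**Assumption 4.1.** Each $F_x$ is continuous. For some $u_0\in(0,1/2)$ and $K\ge1$, each $Q_x$ is smooth on $[-u_0,u_0]$ with $1/K\le Q_x'\le K$. Each higher derivative is bounded uniformly in $x$.

**Assumption 4.2.** The probability measure $\nu$ has a smooth positive density $w$ on $\mathbb R$.

Call a compact interval $I$ *regular* if there are a probability space $(\mathcal Z,\varpi)$ and measurable functions $\varrho(s,z)\ge0$ and $\mathsf Q(s,z,u)$ with the following properties. They are smooth in $(s,u)\in I\times[-u_0,u_0]$, and they and each of their derivatives are bounded uniformly in $z$. Moreover $\mathsf Q(s,z,0)=s$, $\gamma(s):=\int\varrho(s,z)\,\varpi(dz)>0$, and
$$E\big[1\{m(X)\in I\}H(Q_X)\big]=\int_I\int H(\mathsf Q(s,z,\cdot))\,\varrho(s,z)\,\varpi(dz)\,ds\tag{6}$$
for every bounded measurable $H$ on $C[-u_0,u_0]$. Let $\mathcal R$ be the union of the interiors of all regular intervals.

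**Assumption 4.3.** $P\{m(X)\in\mathcal R\}=1$.

This says that the median can locally serve as a smooth coordinate. It holds whenever $X$ has a smooth density on $[0,1]^p$, $Q_x(u)$ is jointly smooth, and $\nabla m(X)\neq0$ almost surely (Appendix A.2). We call the *design regular* if the whole support of $m(X)$ is a regular interval $[a,b]$.

**Theorem 4.4.** *Fix $k\ge1$ and a compact $J\subset\mathcal R$. For all sufficiently small $\lambda>0$, all $x$ with $m(x)\in J$, and all $x'$,*
$$\mathbf S_k(x)=\mathbf S_k(x')\ \Longrightarrow\ Q_x-Q_{x'}\text{ has at least $k$ distinct zeros in }(-\lambda,\lambda).\tag{7}$$
*For a regular design, one may take $J=[a+C\lambda,\,b-C\lambda]$.*

The theorem does not restrict the dimension of the family of conditional laws. Its first consequence identifies what the components measure.

**Corollary 4.5.** *Fix a compact $J\subset\mathcal R$ and let $m(x)\in J$. The following hold for small $\lambda>0$.*

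1. *If $\mathbf S_k(x)=\mathbf S_k(x')$, then $|Q_x^{(i)}(0)-Q_{x'}^{(i)}(0)|\le C\lambda^{k-i}$ for $0\le i<k$.*
2. *Let $k\ge2$ and fix a smooth $R(u)=O(u^k)$. There is a polynomial $P$ of degree less than $k$, with $P^{(i)}(0)=O(\lambda^{k-i})$, such that $Q_x+R+P$ is increasing on $[-\lambda,\lambda]$ and gives the same first $k$ values in (5) as $Q_x$.*

So $\mathbf S_k$ determines the first $k$ Taylor coefficients in the limit and leaves all later ones free. The second consequence is sufficiency.

**Corollary 4.6.** *Let $k\ge k_0$. There are events $\mathcal E_\lambda\in\sigma(\mathbf S_k(X))$, with $P(\mathcal E_\lambda)\to1$ as $\lambda\downarrow0$, on which $\sigma(\mathbf S_k(X))$ and $\mathscr G_{Y|X}$ coincide. In particular,*
$$P(Y\le y\mid X)=P(Y\le y\mid\mathbf S_k(X))\quad\text{a.s. on }\mathcal E_\lambda.$$
*For a regular design, $P(\mathcal E_\lambda^c)=O(\lambda)$.*

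There is no approximation error on $\mathcal E_\lambda$. This contrasts with $\lambda=0$, where the entire ensemble retains only the median. The counts $2$ and $d$ in the table are optimal for separating all parameter values, since an open subset of $\mathbb R^d$ has no continuous injection into $\mathbb R^{d-1}$.

We next treat the finite algorithm. Suppose $F_x=F_{\theta(x)}$, where $\theta(x)$ lies in a compact convex set $\Theta\subset\mathbb R^d$. Suppose $Q_\theta(u)$ is smooth on $\Theta\times[-u_0,u_0]$, $Q_\theta'>0$, and
$$\max_{0\le i<k}|Q_\theta^{(i)}(0)-Q_{\theta'}^{(i)}(0)|\ge c\|\theta-\theta'\|.\tag{8}$$
Location-scale families satisfy (8) with $k=2$.

**Theorem 4.7.** *In this setting, fix a compact $J\subset\mathcal R$. For all sufficiently small $\lambda>0$ and all $h\ge h_0(\lambda)$,*
$$\|\theta(x)-\theta(x')\|\le C\lambda^{-2(k-1)}\|\mathbf S_k^h(x)-\mathbf S_k^h(x')\|\quad\text{whenever }m(x)\in J.\tag{9}$$
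*Fix such $\lambda$ and $h$. Suppose centered fits from $n$ i.i.d. observations estimate each $f_{q_r}$ at rate $O_P(\epsilon_n)$, in both $L_2(P_X)$ and the empirical $L_2$ norm, where $n^{-1/2}\le\epsilon_n\to0$. Then, after aligning signs, their sample components $\widehat{\mathbf S}_k$ satisfy*
$$\big\|\{\Gamma(\widehat{\mathbf S}_k)-\theta\}\,1\{m\in J\}\big\|_{L_2(P_X)}=O_P(\epsilon_n)$$
*for a fixed Lipschitz map $\Gamma$.*

## 5. Comparisons and Sharpness

We compare methods through an exact example. Let $X$ be uniform on $[-1,1]\times[1,2]$, let $\varepsilon$ be independent standard normal, and set
$$Y=\tau X_1+X_2\varepsilon,\qquad\nu=P_Y.\tag{10}$$
For every $\tau>0$ the design is regular and $k_0\le2$. Two DPSVM components therefore suffice outside probability $O(\lambda)$.

**Theorem 5.1.** *Fix $N\geq1$ and one of the following methods:*

- *(a) DPSVM with a fixed penalty;*
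- *(b) canonical correlation, given by the quadratic form $\operatorname{Var}E\{f(X)\mid Y\}$ on $L_2^0(P_X)$;*
- *(c) GMDD, given by $\int|E\{f(X)e^{itY}\}|^2\Lambda(dt)$ on $L_2^0(P_X)$, for a fixed finite symmetric measure $\Lambda$ of full support.*

*For all sufficiently small $\tau>0$, the first $N$ components in model (10) are even in $X_1$. The conditional mean of $Y$ given these components is then zero, although $E(Y\mid X)=\tau X_1$. With the squared hinge loss in (2), the same failure occurs for all penalties simultaneously.*

Part (a) shows that the penalty threshold must depend on the model. The last statement shows that the choice of loss matters: lowering the penalty repairs the hinge method but does nothing for the squared hinge.

The exceptional event in Corollary 4.6 is also unavoidable.

**Theorem 5.2.** *There is a Gaussian location-scale model with a regular design and $\mathscr G_{Y|X}=\sigma(X)$ such that, for any $\nu$ satisfying Assumption 4.2 and all small $\lambda>0$,*
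$$\inf_{\Gamma\text{ Borel}}P\{\Gamma(\mathbf S_2(X))\ne X\}\ge c\lambda.$$

## 6. Conclusions and Limitations

With a small penalty, the principal component step of DPSVM extracts successive derivatives of the conditional quantile function. The number of components needed is governed by quantile crossings. It does not appear as a drop in rank: by Lemma B.1, every eigenvalue has a positive limit that depends only on $\nu$ and $G$. The rank-based justification of the ladle estimator (Luo & Li, 2016) therefore does not carry over to this regime.

Our thresholds for $\lambda$ and $h$ are not explicit, and the constant in (9) grows as $\lambda$ decreases. Many cuts are also necessary. If $m(X)$ has a bounded density, the ensemble takes at most $h$ values outside probability $O(h\lambda)$. Hence the results do not certify the default of ten cuts with $\lambda=0.01$. We have not studied the finite-sample choice of these parameters.

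## References

Blackwell, D. On a class of probability spaces. *Proc. Third Berkeley Symposium*, 2:1–6, 1956.

Chen, Y., Jiao, Y., Qiu, R., and Yu, Z. Deep nonlinear sufficient dimension reduction. *Annals of Statistics*, 52(3), 2024.

Chen, Y., Liu, J., and Qiu, R. Deep principal support vector machines for nonlinear sufficient dimension reduction. *ICML*, PMLR 267:8574–8593, 2025.

Choi, C. F., Tang, Y., and Li, B. On sharpened convergence rate of generalized sliced inverse regression for nonlinear sufficient dimension reduction. arXiv:2602.16606, 2026.

Crum, M. M. Associated Sturm–Liouville systems. *Quarterly Journal of Mathematics*, 6:121–127, 1955.

Diaconis, P., Goel, S., and Holmes, S. Horseshoes in multidimensional scaling and local kernel methods. *Annals of Applied Statistics*, 2(3):777–807, 2008.

Gabrielov, A. M. Projections of semi-analytic sets. *Functional Analysis and Its Applications*, 2:282–291, 1968.

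Ge, Y., Wu, S., and Huang, J. Learning deep sufficient representation with privacy guarantee. arXiv:2612.22609, 2026.

Guttman, L. The principal components of scale analysis. In *Measurement and Prediction*. Princeton University Press, 1950.

Karlin, S. and Studden, W. J. *Tchebycheff Systems*. Interscience, 1966.

Lee, K.-Y., Li, B., and Chiaromonte, F. A general theory for nonlinear sufficient dimension reduction: Formulation and estimation. *Annals of Statistics*, 41(1):221–249, 2013.

Li, B., Artemiou, A., and Li, L. Principal support vector machines for linear and nonlinear sufficient dimension reduction. *Annals of Statistics*, 39(6):3182–3210, 2011.

Lin, Y. Support vector machines and the Bayes rule in classification. *Data Mining and Knowledge Discovery*, 6:259–275, 2002.

Luo, W. and Li, B. Combining eigenvalues and variation of eigenvectors for order determination. *Biometrika*, 103(4):875–887, 2016.

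Schriever, B. F. Scaling of order dependent categorical variables with correspondence analysis. *International Statistical Review*, 51:225–238, 1983.

Tang, Y. and Li, B. Belted and ensembled neural network for linear and nonlinear sufficient dimension reduction. arXiv:2412.08961, 2024.

# A. Additional materials

## A.1. Crossing indices

In the first model, distinct quantile functions never meet. In the second, their difference is a nonzero affine function of the strictly increasing quantile function of $\varepsilon$, so it has at most one zero.

In the third model, suppose two distinct distribution functions agree at $n$ points. The difference of their densities integrates to zero over each of the resulting $n+1$ intervals, so it vanishes inside each. The log ratio of the densities is a nonzero polynomial of degree at most $d$. Hence $n\le d-1$.

In the fourth, $Q_\theta(u)$ is analytic near $\Theta\times(-1/2,1/2)$. Gabrielov's (1968) finiteness theorem says that a function analytic near a compact box has a uniformly bounded number of isolated zeros in its last variable. Apply it to $Q_\theta(u)-Q_{\theta'}(u)$ on $\Theta^2\times[-1/4,1/4]$. A nonisolated zero forces the two laws to agree.

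## A.2. Smooth designs satisfy Assumption 4.3

Since $\nabla m(X)\ne0$ almost surely, $m(X)$ is absolutely continuous. By Sard's theorem, almost every $s$ is a regular value of $m$ on every relatively open face of the cube, including its interior. Fix such an $s$.

At each point of $\{m=s\}$, some coordinate $x_i$ that is free on the corresponding face has $\partial_im\ne0$. Thus $(m,x_{-i})$ are local coordinates in which the cube is a product. A finite smooth partition of unity and a change of variables give (6) near $s$, with $z$ consisting of the chart index and $x_{-i}$. Finally, the values at which the resulting density $\gamma$ vanishes have probability zero.

# B. Proofs

**Proof of Proposition 3.1.** The function $g=f-Ef-t$ ranges over $L_2(P_X)$, and $Eg^2=\operatorname{Var}f+t^2$. We may therefore minimize
$$\lambda g^2+(1-F_x(q))(1-g)_++F_x(q)(1+g)_+$$
pointwise. This expression decreases for $g\le-1$ and increases for $g\ge1$. Between these points it equals $\lambda g^2+1-(1-2F_x(q))g$, which gives the first formula. Formula (3) follows because $T>q$ exactly when $1/2+\lambda U>F_X(q)$. $\square$

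Put $T'=Q_X(\lambda U')$, $\kappa_j=4/\mu_j$ and $c_j=\Phi_j(-\infty)$. Define
$$A\Psi(s)=E[1\{T\le s\}\Psi(T')],\qquad V\Psi(t)=\int_{-\infty}^tA\Psi\,d\nu.$$
By (3) and (5), $\mu_j\phi_j(s)=4E[1\{T>s\}\Phi_j(T')]$ and $E\Phi_j(T')=0$. Taking continuous versions gives
$$\phi_j=-\kappa_jA\Phi_j,\qquad\Phi_j'=w\phi_j,\qquad\Phi_j=c_j-\kappa_jV\Phi_j.\tag{11}$$

**Lemma B.1.** *At $\lambda=0$ there are infinitely many positive eigenvalues. Each is simple, each $c_j$ is nonzero, and we may take $\phi_1>0$ on $\{0<G<1\}$. As $\lambda\to0$, each $\kappa_j$ converges, and $\phi_j,\Phi_j$ converge uniformly after a choice of signs. For small $\lambda$, $\phi_1\ge0$ on $\mathbb R$.*

*Proof.* Assumption 4.3 makes $G$ continuous. At $\lambda=0$, let $B:L_2(\nu)\to L_2^0(G)$ be the map $\phi\mapsto\Phi$ in (5). Then
$$B^*\psi(q)=\int_{t>q}\psi\,dG,\qquad M_0=4B^*B.$$
Since $B^*$ is injective and $L_2^0(G)$ is infinite-dimensional, $M_0$ has infinite rank.

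Equation (11) becomes $d\phi=-\kappa\Phi\,dG$ and $d\Phi=\phi\,d\nu$. If both functions vanish at some $s_1\in[-\infty,\infty)$, then
$$|\Phi(t)|\le\kappa\Big|\int_{s_1}^t\ \sup_{s\text{ between }s_1\text{ and }q}|\Phi(s)|\ \nu(dq)\Big|.$$
Gronwall's inequality makes both identically zero. Since $\phi(-\infty)=0$ always, an eigenfunction is determined by $\Phi(-\infty)$. This proves simplicity and $c_j\ne0$.

The kernel $M_0(s,t)=4G(s\wedge t)\{1-G(s\vee t)\}$ is nonnegative, so $|\phi_1|$ also maximizes the Rayleigh quotient. By simplicity we may take $\phi_1\ge0$. The eigenvalue equation then gives strict positivity on $\{0<G<1\}$.

The function $g_s(x)$ equals its value at $\lambda=0$ unless $|m(x)-s|\le K\lambda$. Since $G$ is uniformly continuous, $M_\lambda\to M_0$ uniformly. Simple eigenvalues therefore converge, as do their eigenfunctions in $L_2(\nu)$. The identity $\phi_j=\mu_j^{-1}M_\lambda\phi_j$ and (5) make this convergence uniform.

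The limiting $\Phi_1$ is nondecreasing, strictly increasing on $\{0<G<1\}$, and centered under $G$. Choose $s_-<s_+$ in that interval with $\Phi_1(s_-)<0<\Phi_1(s_+)$ in the limit. We have $|T-T'|\le2K\lambda$. So for small $\lambda$, $\Phi_1(T')<0$ when $T\le s_-$, and $\Phi_1(T')>0$ when $T>s_+$. The identities
$$\phi_1(s)=-\kappa_1E[1\{T\le s\}\Phi_1(T')]=\kappa_1E[1\{T>s\}\Phi_1(T')]$$
give $\phi_1\ge0$ outside $[s_-,s_+]$. Uniform convergence gives it inside. $\square$

The next lemma is classical for smooth Sturm–Liouville problems (Crum, 1955). We give a proof because $G$ is smooth only on $\mathcal R$.

**Lemma B.2.** *At $\lambda=0$, the Wronskian of $\phi_1,\dots,\phi_k$ is nonzero on $\mathcal R$, for every $k$.*

*Proof.* Put $\psi_j=\kappa_j^{1/2}\Phi_j$. These functions are orthonormal in $L_2^0(G)$, with $B\phi_j=\kappa_j^{-1/2}\psi_j$ and $B^*\psi_j=\kappa_j^{-1/2}\phi_j$. Let $e_j^i=\phi_j$ for even $i$ and $e_j^i=\psi_j$ for odd $i$. Given coefficients $b_j$, define
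$$y_i=\sum_{j\le k}b_j\kappa_j^{i/2}e_j^i.$$
Then $y_i=B^*y_{i+1}$ for even $i$ and $y_i=By_{i+1}$ for odd $i$. On $\mathcal R$ these functions are smooth, and $y_i'$ equals $-\gamma y_{i+1}$ or $wy_{i+1}$, respectively.

Suppose $y_0$ has a zero of order $k$ at $s\in\mathcal R$. Then $y_i(s)=0$ for all $i<k$. Put $y_i^+=y_i1_{(s,\infty)}$. For odd $i\le k$, the function $y_i^+$ has $G$-mean $y_{i-1}(s)=0$. Integrating from $s$ therefore shows that, for $i<k$,
$$y_i^+=B^*y_{i+1}^+\quad(i\text{ even}),\qquad y_i^+=By_{i+1}^+\quad(i\text{ odd}).$$
With $a_j=\langle y_0^+,\phi_j\rangle$, it follows that $\langle y_i^+,e_j^i\rangle=\kappa_j^{i/2}a_j$ for $i\le k$. Bessel's inequality gives
$$\sum_{j\ge1}\kappa_j^ia_j^2\le\|y_i^+\|^2=\langle y_i^+,y_i\rangle=\sum_{j\le k}\kappa_j^ia_jb_j.$$
Equality holds for $i<k$, since $y_i^+$ then lies in the range of $B$ or $B^*$.

Combine these relations using the coefficients of the monic polynomial $\Pi(t)=\prod_{j\le k}(t-\kappa_j)$. We obtain
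$$\sum_{j>k}\Pi(\kappa_j)a_j^2\le0.$$
As $\Pi(\kappa_j)>0$ for $j>k$, all these $a_j$ vanish. Thus $y_0^+$ and $y_0-y_0^+$ are both combinations of $\phi_1,\dots,\phi_k$, and each vanishes on an open subinterval of $\mathcal R$.

Any such combination $\sum_j b_j'\phi_j$ is trivial. Indeed, all its associated functions $y_i$ vanish on that subinterval. A Vandermonde argument gives $b_j'\phi_j=b_j'\Phi_j=0$ there, and the uniqueness shown in Lemma B.1 gives $b_j'=0$. Hence $y_0=0$. $\square$

**Lemma B.3.** *For compact $J\subset\mathcal R$ there is $\eta>0$ such that, for small $\lambda$, the functions $\phi_1,\dots,\phi_k$ form a Markov system on $[s-\eta,s+\eta]$ for every $s\in J$. For a regular design and small $\lambda$, they form one on $[s-3K\lambda,s+3K\lambda]$ for every $s\in[a+C\lambda,b-C\lambda]$.*

*Proof.* Bounds in $C^n_{\rm loc}$ below are understood to hold eventually on each compact set.

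**Step 1: Interior points.** Let $I$ be regular. For $|u|\le\lambda$, we have $\partial_s\mathsf Q(s,z,u)=1+O(\lambda)$. At distance more than $C\lambda$ from the ends of $I$, the equation $\mathsf Q(\xi,z,u)=t$ therefore has a unique solution $\xi(t,z,u)=t+O(\lambda)$. Each derivative of $\xi$ is bounded uniformly in $z$. For bounded continuous $\Psi$, a change of variables in (6) gives
$$(A\Psi)'(t)=E\int\Psi\big(\mathsf Q(\xi,z,\lambda U')\big)\,\varrho(\xi,z)\,\partial_t\xi\ \varpi(dz),\qquad\xi=\xi(t,z,\lambda U).\tag{12}$$
The argument of $\Psi$ is $t+O(\lambda)$ and has bounded derivatives in $t$.

By (11) and (12), a $C^n_{\rm loc}(\mathcal R)$ bound on $\Phi_j$ implies a $C^{n+2}_{\rm loc}(\mathcal R)$ bound. Lemma B.1 starts the induction at $n=0$. By Arzelà–Ascoli, $\phi_j$ converges in every $C^n_{\rm loc}(\mathcal R)$. Lemma B.2, (C2) and compactness prove the first claim.

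**Step 2: A basis for the boundary.** Fix $l\le k$. Iterating (11) yields
$$\Phi_j/c_j=1+\sum_{i=1}^l(-\kappa_j)^iV^i1+(-\kappa_j)^{l+1}V^{l+1}\Phi_j/c_j.$$
The matrix $((-\kappa_j)^i)_{1\le j,i\le l}$ has an invertible limit. Hence an invertible affine transformation of $(\Phi_1,\dots,\Phi_l)$ has coordinates
$$\Psi_i=V^i1+V^{l+1}R_i,$$
where each $R_i$ converges uniformly to a bounded continuous function.

Translate so that $a=0$. For $\delta>0$, write $\widetilde\Psi(t)=\Psi(\delta t)$ and define $\widetilde V\widetilde\Psi=\delta^{-2}\widetilde{V\Psi}$. Then
$$\delta^{-2i}\widetilde\Psi_i=\widetilde V^i1+\delta^{2(l+1-i)}\widetilde V^{l+1}\widetilde R_i,\tag{13}$$
$$(\widetilde V\widetilde\Psi)'(t)=w(\delta t)\,\delta^{-1}E\big[1\{T/\delta\le t\}\widetilde\Psi(T'/\delta)\big].\tag{14}$$

**Step 3: Boundary points.** Suppose the second claim fails. Then, for some $l\le k$, it fails along a sequence with $\lambda\to0$ and $\operatorname{dist}(s,\{a,b\})/\lambda\to\infty$. By Step 1 and reflection, we may assume $s\to a=0$. Take $\delta=s$, so that $\delta\to0$ and $\lambda/\delta\to0$.

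Both $T/\delta$ and $T'/\delta$ lie within $K\lambda/\delta$ of $m(X)/\delta$, which has density $\delta\gamma(\delta t)$. Hence, if $\widetilde\Psi\to\Psi_\infty$ locally uniformly on $\mathbb R$, (14) gives
$$\widetilde V\widetilde\Psi(t)\to w(0)\gamma(0)\int_0^{t_+}(t-y)\Psi_\infty(y)\,dy$$
locally uniformly.

After rescaling (12), the argument of $\widetilde\Psi$ is $t+o(1)$ and still has bounded derivatives. So each application of $\widetilde V$ gains two locally bounded derivatives on $(0,\infty)$. In particular, $\widetilde V^{l+1}\widetilde R_i$ is bounded in $C^{2l+2}_{\rm loc}(0,\infty)$, and $\widetilde V^i1$ is bounded in every $C^n_{\rm loc}(0,\infty)$. By (13),
$$\delta^{-2i}\widetilde\Psi_i\to\{w(0)\gamma(0)\}^i\,\frac{t^{2i}}{(2i)!}\quad\text{in }C^{l+1}_{\rm loc}(0,\infty).$$

The Wronskian of $t,t^3,\dots,t^{2l-1}$ at $1$ is a nonzero Vandermonde determinant. The $\Psi_i'$ form a basis for the span of $w\phi_1,\dots,w\phi_l$, and the rescaled interval shrinks to $\{1\}$. Fact (C2) now contradicts the assumed failure. $\square$

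**Proof of Theorem 4.4.** Put
$$N=[m(x)-3K\lambda,\ m(x)+3K\lambda],\qquad W_x=[Q_x(-\lambda),Q_x(\lambda)].$$
By Lemmas B.1 and B.3, $\Phi_1$ is nondecreasing on $\mathbb R$ and strictly increasing on $N$. If $W_x$ and $W_{x'}$ were disjoint, (5) would give $S_1(x)\ne S_1(x')$. Hence they meet, and both lie in $N$.

The continuous function $\Delta(q)=g_q(x)-g_q(x')$ therefore vanishes outside $N$. Equality of the components says that $\int_N\Delta w\phi_j=0$ for $j\le k$. If $\Delta\equiv0$, then $Q_x=Q_{x'}$ on $[-\lambda,\lambda]$. Otherwise, by (C1), $\Delta$ alternates strictly in sign at $k+1$ points.

The map $u(q)=-\lambda\{g_q(x)+g_q(x')\}/2$ is nondecreasing. If $\Delta(q)>0$, Proposition 3.1 gives $|u(q)|<\lambda$ and
$$F_x(q)<1/2+u(q)<F_{x'}(q).$$
Thus $Q_x(u(q))>Q_{x'}(u(q))$. The reverse inequality holds if $\Delta(q)<0$. So $Q_x-Q_{x'}$ alternates at $k+1$ points of $(-\lambda,\lambda)$ and has $k$ zeros there. $\square$

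**Proof of Corollary 4.5.** If $D$ has $k$ zeros in $[-\lambda,\lambda]$, each $D^{(i)}$ with $i<k$ has a zero there. Repeated integration gives
$$|D^{(i)}(0)|\le(2\lambda)^{k-i}\sup_{|u|\le\lambda}|D^{(k)}(u)|.\tag{15}$$
Together with Theorem 4.4, this proves part 1.

For part 2, let $L=\sup_{|u|\le u_0}|R^{(k)}(u)|$. Let $\mathcal O$ consist of the polynomials $P$ of degree less than $k$ with $|P^{(i)}(0)|<(2\lambda)^{k-i}(L+1)$ for all $i<k$. For $P\in\mathcal O$, $t\in[0,1]$ and small $\lambda$, the function $Q=Q_x+tR+P$ has positive derivative on $[-\lambda,\lambda]$ and stays within $\eta$ of $m(x)$. By Lemma B.3, the functions $\Phi_j'\circ Q$, $j\le k$, form a Markov system there.

By (C1), no nonzero polynomial of degree less than $k$ is orthogonal to this system. There is therefore a unique such polynomial $Z(t,P)$ for which $R+Z(t,P)$ is orthogonal to it, and $Z$ is $C^1$. Facts (C1) and (15) give $|Z^{(i)}(0)|\le(2\lambda)^{k-i}L$.

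The solution of $\dot P=Z(t,P)$ starting from zero consequently stays in a compact subset of $\mathcal O$ until $t=1$. By orthogonality, the first $k$ integrals in (5) are constant along this solution. $\square$

**Proof of Corollary 4.6.** Exhaust $\mathcal R$ by compact sets. Choosing them slowly enough as $\lambda\to0$ gives sets $J_\lambda$ for which (7) holds and $P\{m(X)\in J_\lambda\}\to1$. For a regular design, take $J_\lambda=[a+C\lambda,b-C\lambda]$, whose complement has probability $O(\lambda)$. Put $\mathcal E_\lambda=\{m(X)\in J_\lambda\}$.

Let $\lambda\le u_1$. If $m(x)\in J_\lambda$ and $\mathbf S_k(x)=\mathbf S_k(x')$, then $F_x=F_{x'}$ by Definition 3.2. Hence $1\{m(x)\in J_\lambda\}$ and $1\{m(x)\in J_\lambda\}F_x(y)$ are constant on the fibers of $\mathbf S_k$.

Blackwell's (1956) theorem states that, on a Borel subset of Euclidean space, a Borel function constant on the fibers of a Borel map into $\mathbb R^k$ is measurable with respect to that map. This gives one inclusion of $\sigma$-fields on $\mathcal E_\lambda$. Proposition 3.1 and (4) give the other. $\square$

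**Proof of Theorem 4.7.**

**Step 1: A continuum of cuts.** Write $\theta,\theta'$ and $m,m'$ for the two parameters and medians. Put $e=\|\mathbf S_k(x)-\mathbf S_k(x')\|$ and $D=Q_x-Q_{x'}$.

Suppose first that $|m-m'|>4K\lambda$. The gap between $W_x$ and $W_{x'}$ then has length at least $|m-m'|/2$. Since $\Phi_1'\ge0$ everywhere and $\Phi_1'\ge c$ near $J$, we have $e\ge c\min(|m-m'|,1)$. The required inequality follows from boundedness of $\Theta$, together with (8) when $k=1$.

Now suppose $|m-m'|\le4K\lambda$. By Lemma B.2 and the smooth convergence in Lemma B.3, the Wronskian matrix of $\Phi_1',\dots,\Phi_k'$ at $m$ has a uniformly bounded inverse. Thus some combinations of these functions, with bounded coefficients, satisfy
$$\chi_i(s)=(s-m)^i+O(|s-m|^k),\qquad0\le i<k.$$
For $t\in[0,1]$ and $|u|\le1$,
$$\{(Q_{x'}+tD)(\lambda u)-m\}/\lambda=\alpha_t+\beta_tu+O(\lambda),$$
where $|\alpha_t|\le4K$ and $1/K\le\beta_t\le K$. Differentiate (5) along this segment and take the combinations $\chi_i$. This gives
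$$\Big|\int_{-1}^1D(\lambda u)\{p_i(u)+O(\lambda)\}\,du\Big|\le C\lambda^{-i}e,\qquad p_i(u)=\int_0^1(\alpha_t+\beta_tu)^i\,dt.$$
Each $p_i$ has degree $i$, bounded coefficients, and leading coefficient at least $K^{-i}$.

By Taylor's theorem, $D(\lambda u)=P(u)+O(\lambda^k\|\theta-\theta'\|)$ for a polynomial $P$ of degree less than $k$. Condition (8) gives $\|P\|\ge c\lambda^{k-1}\|\theta-\theta'\|$ in the supremum norm on $[-1,1]$. Therefore
$$\|P\|\le C\max_{i<k}\Big|\int_{-1}^1Pp_i\Big|\le C\lambda^{1-k}e+C\lambda\|P\|.$$
Absorbing the last term proves (9) for $\mathbf S_k$.

**Step 2: Finitely many cuts.** Fix a small $\lambda$, so that the first $k$ eigenvalues are simple. Partition $\mathbb R$ into $h-1$ intervals of equal $\nu$-mass. The $r$th contains $q_r$. The matrix $(M_\lambda(q_r,q_s))$ defines a step kernel on this partition. It converges uniformly to $M_\lambda$, which is continuous on $[-\infty,\infty]^2$. As in Lemma B.1, after a choice of signs,
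$$\max_r\big|\sqrt{h-1}\,v_{jr}-\phi_j(q_r)\big|\to0.$$

The map $\theta\mapsto g_q(\theta)$ is Lipschitz uniformly in $q$. Its gradient is zero for $q\notin W_\theta$. For $q=Q_\theta(u)$ with $|u|<\lambda$, the gradient is $\nabla_\theta Q_\theta(u)/\{\lambda Q_\theta'(u)\}$, which is uniformly continuous in $(\theta,q)$.

Along any segment in $\Theta$, the derivative of $S_j^h$ is thus almost everywhere a Riemann sum for that of $S_j$, apart from two endpoint terms of size $O(1/h)$. These sums converge uniformly. So the Lipschitz constant of $\mathbf S_k^h-\mathbf S_k$ on $\Theta$ tends to zero, and (9) follows from Step 1.

**Step 3: Estimation.** The sample Gram matrix, divided by $n$, has error $O_P(\epsilon_n)$. Its first $k$ population eigenvalues are simple, so its eigenvectors have the same error. Hence $\|\widehat{\mathbf S}_k-\mathbf S_k^h\|_{L_2(P_X)}=O_P(\epsilon_n)$. By (9), the map $\mathbf S_k^h(x)\mapsto\theta(x)$ is well defined and Lipschitz for $m(x)\in J$. Any Lipschitz extension to $\mathbb R^k$ serves as $\Gamma$. $\square$

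**Proof of Theorem 5.1.** Each method yields the eigenfunctions of an operator $\mathcal K_\tau$ on $L_2^0(P_X)$ with kernel
$$\big\langle\Xi_\tau(x)-E\Xi_\tau(X),\ \Xi_\tau(x')-E\Xi_\tau(X)\big\rangle.$$
In cases (a), (b) and (c), the feature $\Xi_\tau(x)$ is respectively
$$g_\cdot(x)\sqrt{p_Y}\in L_2(\mathbb R),\qquad p(\cdot\mid x)/\sqrt{p_Y}\in L_2(\mathbb R),\qquad E(e^{i\,\cdot\,Y}\mid X=x)\in L_2(\Lambda).$$
Each is jointly continuous in $x$ and $\tau\in[0,1]$, by dominated convergence. For (b), use $p(y\mid x)^2\le Ce^{-y^2/4+C|y|}$ and $p_Y(y)\ge ce^{-y^2/7-C|y|}$. Thus $\|\mathcal K_\tau-\mathcal K_0\|\to0$.

The vectors $\Xi_0(x)$ depend only on $x_2$ and span an infinite-dimensional space. In case (a) with $\lambda<1/2$, this is because different scales put the corners of $q\mapsto g_q(x)$ at different points. In the other cases it follows from linear independence of Gaussian dilates. Hence $\mathcal K_0$ has infinite rank and annihilates functions odd in $x_1$.

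Changing the sign of $x_1$ acts on the features by an isometry, so $\mathcal K_\tau$ preserves parity. Its norm on odd functions tends to zero, while its $N$th eigenvalue has a positive limit. The first $N$ eigenfunctions are therefore even for small $\tau$.

For the squared hinge, the calculation in Proposition 3.1 gives $g_q=(1-2F_x(q))/(1+\lambda)$. For every penalty, this is proportional to the hinge solution at $\lambda=1/2$. $\square$

**Proof of Theorem 5.2.** For $C^1$ functions $\Psi_1,\Psi_2$, define
$$H(y,\sigma)=\big(E\Psi_1(y+\sigma U),\ E\Psi_2(y+\sigma U)\big).$$
Say that the pair *folds* if $H$ has the same value at two distinct points of $(0,\infty)^2$, with nonzero Jacobian at both. By the inverse function theorem, folding persists under small $C^1$ perturbations on the relevant intervals. It is also preserved by a common dilation of the argument and by invertible affine transformations of the pair.

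**Step 1: An explicit fold.** Take the pair $(t^2/2,\ \beta t+t^4/24)$ with $\beta>0$. In the coordinates $r^2=y^2+\sigma^2/3$ and $v=\sigma^2$,
$$H_1=\frac{r^2}2,\qquad H_2=\beta\sqrt{r^2-v/3}+\frac1{24}\Big(r^4+\frac43r^2v-\frac{16}{45}v^2\Big).$$
Here $\partial_v^2H_2<0$, and $\partial_vH_2=(r^3-3\beta)/(18r)$ at $v=0$. For $r^3$ slightly above $3\beta$, the maximum in $v$ occurs at a small positive value. Two points at equal height on opposite sides of it give a fold with $0<\sigma<y$.

**Step 2: A scale distribution producing it.** For a law $\varpi$ on $[0,2]$, let $V_\varpi\Psi$ vanish at $-\infty$ and satisfy
$$(V_\varpi\Psi)'(t)=E\int_0^{(t-\sigma U)_+}\Psi(y+\sigma U')\,dy,\tag{16}$$
where $\sigma\sim\varpi$ is independent of $U,U'$. Set $\Psi_i=V_\varpi^i1$.

First let $\varpi$ put mass $1-\epsilon$ at $0$ and mass $\epsilon$ at $1$. Locally uniformly, $\Psi_1'=t_++O(\epsilon)$ and $\Psi_1=t_+^2/2+O(\epsilon)$. For $0\le t\le1$, it follows that
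$$\Psi_2'(t)=\frac{t^3}6+\beta\epsilon+O(\epsilon t+\epsilon^2),\qquad\beta=\frac12E\int_0^{(-U)_+}(y+U')_+^2\,dy>0.$$
Therefore the functions $\epsilon^{-2i/3}\{\Psi_i(\epsilon^{1/3}t)-\Psi_i(0)\}$, $i=1,2$, converge in $C^1_{\rm loc}(0,\infty)$ to the pair in Step 1. For a fixed small $\epsilon$, the pair $(\Psi_1,\Psi_2)$ folds at points with $0<\sigma<2$.

By (16), weak convergence of $\varpi$ implies $C^1_{\rm loc}$ convergence of $\Psi_1$ and $\Psi_2$. We may thus replace $\varpi$ by a law with a smooth positive density on $[\sigma_0,2]$, for a small $\sigma_0>0$, and keep a fold at points with $\sigma_0<\sigma<2$.

**Step 3: The regression.** Let $X_1$ be uniform on $[0,1]$, $X_2\sim\varpi$, and $\varepsilon\sim N(0,1/(2\pi))$, all independent. Put $Y=X_1+X_2\varepsilon$. The design is regular and $\mathscr G_{Y|X}=\sigma(X)$. At $x=(\lambda y,\sigma)$ we have $Q_x(\lambda u)/\lambda=y+\sigma\{u+O(\lambda^2)\}$.

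Use (13) and (14) with $l=2$ and $\delta=\lambda$. Formula (14) shows that locally uniform convergence $\widetilde\Psi\to\Psi_\infty$ implies $\widetilde V\widetilde\Psi\to w(0)V_\varpi\Psi_\infty$ in $C^1_{\rm loc}(\mathbb R)$. By (13) and (5), an invertible affine transformation of $\mathbf S_2(\lambda y,\sigma)$ therefore converges in $C^1_{\rm loc}$ to the folding map $H$ of Step 2.

For small $\lambda$, this transformed map sends two disjoint sets, one near each fold point, diffeomorphically onto a common fixed ball, with bounded Jacobians. Any $\Gamma$ is wrong at one or both points of each resulting pair of preimages. Its error set near the fold points thus has area at least $c$ in the coordinates $(y,\sigma)$. The density of $(X_1/\lambda,X_2)$ is at least $c\lambda$ there, which proves the bound. $\square$
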